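\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CQTE}{\mathrm{CQTE}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\uu}{\mathbf{u}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{asmp}{Assumption}

\title{\bf Nearly Root-$n$ Accurate Inference for Dynamic Conditional Quantile Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an A/B experiment that switches policies during the day, the dynamic conditional quantile treatment effect (CQTE) is estimated by combining $m$ dependent quantile regressions, each fitted to $n$ days. The existing bound on the bootstrap error is $\sqrt n h^2+\sqrt n/m+n^{-1/8}$, where $h$ is a bandwidth, and it requires $m$ to lie between $n^{1/2}$ and $n^{3/2}$. We show that the same estimator, standardized or studentized, is within $\sqrt n h^2+n^{-1/2}$ of the normal law, up to powers of $\log(nm)$, when its influence function is nondegenerate. The horizon may be fixed or exponential in a power of $n$, and the dependence within a day is arbitrary. For outcome densities with $s$ derivatives, a multiplier bootstrap estimates the unstandardized law with error $\sqrt n h^2+n^{-s/(2s+1)}$, again up to logarithms. Lower bounds show that this exponent is minimax optimal, and that the standardized bound is sharp in both $n$ and the variance. We also show that resampling residuals can give a test of asymptotic size $1/2$. The upper bounds extend to spatiotemporal experiments and to direct and indirect effects.
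\end{abstract}

\section{Introduction}

A ridesharing platform often compares two dispatch policies by dividing each day into $m$ intervals and switching between the policies from one interval to the next. Outcomes such as driver income have heavy tails, and a decision made now changes the supply of drivers later. \citet{li} handled both features by introducing the dynamic conditional quantile treatment effect (CQTE) and a varying coefficient decision process (VCDP) model under which it has a closed form. Their estimator $T_\tau$ fits a quantile regression and a state regression in each interval, smooths the coefficients over time with bandwidth $h$, and substitutes them into that formula.

This paper asks how accurately a test based on $T_\tau$ can be calibrated from $n$ days. Theorem 1 of \citet{li} bounds the Kolmogorov distance between the law of $T_\tau-\CQTE_\tau$ and its bootstrap estimate by
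\begin{equation}\label{eq:old}
C\big(\sqrt n h^2+\sqrt n\,m^{-1}+n^{-1/8}\big),
\end{equation}
provided that $m\asymp n^{c}$ with $1/2<c<3/2$, $h=o(n^{-1/4})$ and $mh\to\infty$. We refer to the numbering of their arXiv version throughout.

Two obstacles separate \eqref{eq:old} from the rate $n^{-1/2}$. The first is the check loss. A standardized regression quantile differs from its linear approximation by a term of order $n^{-1/4}$, so an argument that discards this term stops at that rate. For one regression there is an exact density formula to work with, but it does not describe the joint law of $m$ dependent regressions. The second is that the variance involves conditional densities. We show that, for this reason, no method can estimate the law of $T_\tau-\CQTE_\tau$ at rate $n^{-1/2}$. To get a level error of that order, one must prove that the noise in the estimated variance averages out.

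\subsection{Related work}

The closest work is \citet{li}. Its proof builds on \citet{luo}, who introduced VCDP models for average effects. \citet{liu} obtained a uniform Bahadur representation and a Gaussian coupling with error $o_p(1)$ for pointwise quantile regressions at exponentially many locations. For a different policy evaluation problem, with $m$ quantile levels, \citet{cheng} proved a Berry--Esseen bound of order $m^{13/4}n^{-1/4}$ up to logarithms.

Sharper results are known for a single regression. \citet{portnoy} proved a nearly root-$n$ normal approximation for a bounded design of fixed dimension under a Cram\'er-type condition, and treated studentization with the difference quotients of \citet{hs}. He also points out, citing work of Knight, that the Bahadur remainder is asymptotically centered and should therefore matter only through its square. Our proof makes this observation quantitative for many regressions at once. For a sample quantile, the gain from smoothing the bootstrap was studied by \citet{hdr}.

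The general inequalities of \citet{cs} and \citet{sz} for nonlinear statistics contain a term that is linear in the size of the remainder, which is $n^{-1/4}$ here. We prove a different inequality. It borrows the use of frequency-dependent blocks of observations from \citet{vz} and the use of a self-bounding inequality for the Kolmogorov distance from \citet{bolt}, and combines them with a Littlewood--Paley decomposition.

The resampling scheme uses known components: the score bootstrap of \citet{ks} and the kernel estimator of \citet{powell}. It is well known that heteroscedasticity is a problem for the residual bootstrap in quantile regression; see \citet{feng}.

\subsection{Contributions}

First, we prove a Berry--Esseen bound of order $\sqrt nh^2+n^{-1/2}$, up to logarithms, for the unchanged estimator $T_\tau$ and for its studentized version. The term $\sqrt n/m$ disappears, as do the polynomial restrictions on $m$ and the condition $mh\to\infty$. No joint density or Cram\'er condition is needed. The rates quoted here are for a nondegenerate variance; the theorem displays the dependence on the variance.

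Second, for the bootstrap error bounded in \eqref{eq:old}, we replace $\sqrt n/m+n^{-1/8}$ by $n^{-s/(2s+1)}$, up to logarithms. This is $n^{-1/3}$ for Lipschitz densities. We use multipliers in place of resampled residuals, and show by an example that a change is necessary.

Third, we prove lower bounds that match the standardized bound and the bootstrap bound up to logarithms.

\subsection{Organization of the paper}

Section \ref{sec:temporal} gives the model and the test. Section \ref{sec:ext} describes the extensions. Section \ref{sec:theory} states the theorems, and Section \ref{sec:disc} discusses their limits. The assumptions are in Appendix \ref{app:asmp} and the proofs in Appendix \ref{app:proofs}.

\section{Testing CQTE in temporal dependent experiments}\label{sec:temporal}

\subsection{CQTE, test hypotheses and VCDP models}

In interval $t\le m$ of day $i\le n$ we observe a state $S_{it}\in\R^d$, a treatment $A_{it}\in\{0,1\}$ and an outcome $Y_{it}$. The dimension $d\ge0$ is fixed. With $Z_{it}=(1,S_{it}^\top,A_{it})^\top$, we assume
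\begin{gather}
\prob\{Y_{it}\le Z_{it}^\top\theta(t,\tau)\mid Z_{it}\}=\tau,\label{eq:m1}\\
S_{i,t+1}=\Theta(t)Z_{it}+E_i(t+1),\qquad \E\{E_i(t+1)\mid Z_{it}\}=0\quad(t<m),\label{eq:m2}
\end{gather}
where $\theta=(\beta_0,\beta^\top,\gamma)^\top$ and $\Theta=[\phi_0\ \ \Phi\ \ \Gamma]$. Let $\vartheta_\tau$ be the array of all these coefficients, and set
\begin{equation}\label{eq:Psi}
\Psi(\vartheta)=\frac1m\sum_{t=1}^m\gamma(t)+\frac1m\sum_{1\le k<t\le m}\beta(t)^\top\Phi(t-1)\cdots\Phi(k+1)\Gamma(k),
\end{equation}
an empty product being the identity. The target is $\CQTE_\tau=m\Psi(\vartheta_\tau)$, and we test $H_0:\CQTE_\tau\le0$ against $H_1:\CQTE_\tau>0$.

\citet{li} work with the \emph{rank model} $Y_{it}=Z_{it}^\top\theta(t,U_i)$, in which $U_i$ is an independent uniform variable shared by the whole day and the outcome increases with $U_i$. Their Proposition 2 identifies $m\Psi(\vartheta_\tau)$ in that model with the difference between the conditional $\tau$-quantiles of the daily total under the two policies. The rank model implies \eqref{eq:m1}, and our results use only \eqref{eq:m1} and \eqref{eq:m2}.

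\subsection{Estimation and inference procedures}

Let $\widehat\theta(t,\tau)$ be a measurably chosen minimizer of $\sum_i\rho_\tau(Y_{it}-Z_{it}^\top\theta)$, where $\rho_\tau(x)=x(\tau-\ind\{x<0\})$. Let $\widehat\Theta(t)$ be the least squares estimator in \eqref{eq:m2}, and collect these estimators in $\widehat\vartheta_\tau$. The smoother $\mathcal S$ replaces the coefficient at time $t$ by an average of the coefficients at times $j$, with weights proportional to $K\{(j-t)/(mh)\}$. Here $j\le m$ for $\theta$ and $j\le m-1$ for $\Theta$. With $F=\Psi\circ\mathcal S$, the estimator of \citet{li} is
\[
T_\tau=mF(\widehat\vartheta_\tau).
\]

Their bootstrap computes residuals from the smoothed fit, draws whole days of residuals with replacement, rebuilds the data under the original treatments, and refits. Call the result $T^\dagger_\tau$. This separates the errors from the treatments, which matters when the treatment effect varies with the quantile level. By the \emph{alternating design} we mean that $m$ is even, $A_{i1}$ is an independent fair coin, and $A_{i,t+1}=1-A_{it}$.

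\begin{prop}\label{prop:res}
Consider the alternating design and the rank model with $d=0$ and $Y_{it}=(1+A_{it})(2U_i-1)$, so that $\CQTE_{1/2}=0$. For any sequences $m$ and $h$, as $n\to\infty$,
\[
\sqrt n\,T_{1/2}/m\to N(0,1)\ \text{in law},\qquad \sqrt n\,(T^\dagger_{1/2}-T_{1/2})/m\to0\ \text{in probability}.
\]
Hence the residual bootstrap test rejects the true null with probability tending to $1/2$, at every nominal level.
\end{prop}

This is not a formal counterexample to Theorem 1 of \citet{li}, whose Assumption 2 requires a strictly positive joint density for the errors at two times. That requirement, however, fails in every rank model, because all errors of a day have the sign of $U_i-\tau$.

We therefore use the following procedure. Let $s\ge1$ be the integer smoothness index in Assumption \ref{a:dens}. Fix finitely many nodes $x_l\in[-1,1]$ and weights $\nu_l$ with
\begin{equation}\label{eq:stencil}
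\sum_l\nu_lx_l^k=\ind\{k=1\},\qquad k=0,\dots,s.
\end{equation}
Such weights exist for any $s+1$ distinct nodes. For $s\le2$, nodes $\pm1$ with weights $\pm1/2$ suffice. Choose $b\in[n^{-1/2},1]$. Inverses of singular matrices are Moore--Penrose inverses.

\begin{itemize}
\item Step 1. Compute the residuals $\widehat e_{it}=Y_{it}-Z_{it}^\top\widehat\theta(t,\tau)$ and $\widehat E_i(t+1)=S_{i,t+1}-\widehat\Theta(t)Z_{it}$, and the matrices
\[
\widehat\Sigma_t=\frac1n\sum_iZ_{it}Z_{it}^\top,\qquad
\widehat D_t=\frac1{nb}\sum_iZ_{it}Z_{it}^\top\sum_l\nu_l\ind\{\widehat e_{it}\le bx_l\}.
\]
\item Step 2. Compute the gradients $\widehat w_t$ and $\widehat\Omega_t$ of $F$ at $\widehat\vartheta_\tau$ with respect to $\theta(t)$ and $\Theta(t)$.
\item Step 3. For each day, form
\[
\widehat\xi_i=\sum_{t\le m}\widehat w_t^\top\widehat D_t^{-1}Z_{it}(\tau-\ind\{\widehat e_{it}\le0\})+\sum_{t<m}\widehat E_i(t+1)^\top\widehat\Omega_t\widehat\Sigma_t^{-1}Z_{it},
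\]
and put $\widehat\sigma_\tau^2=n^{-1}\sum_i\widehat\xi_i^2$.
\item Step 4. Draw independent standard normal variables $\eta_i$ and set $T^*_\tau=T_\tau+(m/n)\sum_i\eta_i\widehat\xi_i$. Reject $H_0$ when $T_\tau$ exceeds the conditional $(1-\alpha)$-quantile of $T^*_\tau-T_\tau$.
\end{itemize}
Write $\Nor$ for the standard normal distribution function. The critical value in Step 4 equals $\Nor^{-1}(1-\alpha)\,m\widehat\sigma_\tau/\sqrt n$, so no refitting or simulation is needed.

\section{Extensions to spatiotemporal experiments and to direct and indirect effects}\label{sec:ext}

With $r$ regions, \citet{li} index the observations by cells $(t,\iota)$ and add the mean treatment of the neighbors of region $\iota$ to the covariates. Models \eqref{eq:m1} and \eqref{eq:m2} then hold in each cell, with coefficients $\gamma_1,\Gamma_1$ for the region's own treatment and $\gamma_2,\Gamma_2$ for the neighbors' mean. Here we let $\Psi$ be the average over regions of \eqref{eq:Psi}, evaluated at $\gamma=\gamma_1+\gamma_2$ and $\Gamma=\Gamma_1+\Gamma_2$. The target is $mr\Psi(\vartheta_\tau)$, and $\mathcal S$ averages over time and space with deterministic nonnegative weights.

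The conditional quantile direct and indirect effects are obtained by keeping only the first or the second sum in \eqref{eq:Psi}. In all these cases Steps 1--4 apply with the corresponding $F=\Psi\circ\mathcal S$.

\section{Asymptotic properties}\label{sec:theory}

Let $f_t(y\mid z)$ be the conditional density of $Y_{it}$ given $Z_{it}=z$, and define
\[
\Sigma_t=\E Z_{it}Z_{it}^\top,\qquad J_t(\theta)=\E\{Z_{it}Z_{it}^\top f_t(Z_{it}^\top\theta\mid Z_{it})\},\qquad D_t=J_t(\theta(t,\tau)).
\]
Let $w_t,\Omega_t$ be the gradients of $F$ at $\vartheta_\tau$, and let $\psi_{it}=\tau-\ind\{Y_{it}\le Z_{it}^\top\theta(t,\tau)\}$. The influence function of $T_\tau/m$ and its variance are
\[
\xi_i=\sum_{t\le m}w_t^\top D_t^{-1}Z_{it}\psi_{it}+\sum_{t<m}E_i(t+1)^\top\Omega_t\Sigma_t^{-1}Z_{it},\qquad\sigma_\tau^2=\E\xi_i^2.
\]
The smoothing bias is $B_\tau=|F(\vartheta_\tau)-\Psi(\vartheta_\tau)|$. It is zero if $mh<1$ or if the coefficients are constant in time. Under Assumption \ref{a:time}, $B_\tau\le Ch^2$ for every $m$ (Lemma \ref{lem:F}). Put $L=\log(nm)$.

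\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{a:kernel}--\ref{a:stab} hold. There are an absolute constant $\kappa$ and a constant $C$, not depending on $n,m,h,b$ or $\tau$, with the following property. Let $n\ge3$, $m\ge1$, $h>0$ and $n^{-1/2}\le b\le1$. Let $\tau$ range over the levels in $[\varepsilon,1-\varepsilon]$ with $\sigma_\tau>0$, and put
\[
\Delta_\tau=\frac{L^\kappa}{\sigma_\tau^2\sqrt n}+\frac{\sqrt nB_\tau}{\sigma_\tau}.
\]
\begin{itemize}
\item[(i)] For every $\tau$,
\[
\sup_z\big|\prob(T_\tau-\CQTE_\tau\le zm\sigma_\tau/\sqrt n)-\Nor(z)\big|\le C\Delta_\tau.
\]
\item[(ii)] With probability at least $1-n^{-4}$, simultaneously for all $\tau$,
\[
\sup_z\big|\prob(T_\tau-\CQTE_\tau\le z)-\prob(T^*_\tau-T_\tau\le z\mid\mathrm{Data})\big|\le C\Delta_\tau+CL^\kappa\frac{b^s+(nb)^{-1/2}}{\sigma_\tau}.
\]
\item[(iii)] For every $\tau$,
\[
\sup_z\big|\prob(T_\tau-\CQTE_\tau\le zm\widehat\sigma_\tau/\sqrt n)-\Nor(z)\big|\le C\Delta_\tau+CL^\kappa\frac{b^s}{\sigma_\tau}.
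\]
\end{itemize}
\end{thm}

To compare with \eqref{eq:old}, suppose that Assumption \ref{a:time} holds and that $\inf_\tau\sigma_\tau$ is bounded away from zero. \citet{li} do not display the latter condition, but it is the scale on which \eqref{eq:old} is computed: a bias of order $mh^2$ costs $\sqrt nh^2$ when $T_\tau$ fluctuates on the scale $m/\sqrt n$. With $b=n^{-1/(2s+1)}$, part (ii) bounds the bootstrap error, uniformly in $\tau$, by
\[
C\big(\sqrt nh^2+L^\kappa n^{-s/(2s+1)}\big).
\]
With any $b\in[n^{-1/2},n^{-1/(2s)}]$, part (iii) shows that the type-I error is at most
\[
\alpha+C\big(\sqrt nh^2+L^\kappa n^{-1/2}\big).
\]
The choice $b=n^{-1/2}$ works for every $s\ge1$, and the bias term is absorbed when $h\le n^{-1/2}$. The logarithmic factors allow any horizon from $m=1$ to $m=\exp(n^c)$, for a small absolute $c>0$.

The term $(nb)^{-1/2}$ appears in (ii) but not in (iii). The reason is that the noise in $\widehat D_t$ has the same form as the Bahadur remainder: both are centered sums over the few observations near a fitted hyperplane. We prove that such sums affect the distribution function only at the order of their square.

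The next theorem shows that (i) and (ii) are sharp up to logarithms. In part (i), ties in the check loss are resolved by taking lower sample medians, with value zero for an empty treatment group.

\begin{thm}\label{thm:lower}
Fix $s$, $\varepsilon$, $q$ and $c_0>0$, and let the constant $M$ of Appendix \ref{app:asmp} be large enough. There are $c>0$ and an absolute $\kappa'$ such that the following holds for $\tau=1/2$, all large $n$, all even $m\le n^{c_0}$ and all $h>0$.
\begin{itemize}
\item[(i)] Let $d=0$. For each $a\in[n^{-1/4},1]$, some law satisfying Assumptions \ref{a:kernel}--\ref{a:time} has $\sigma_\tau=a$, $B_\tau=0$ and
\[
\sup_z\big|\prob(T_\tau-\CQTE_\tau\le zm\sigma_\tau/\sqrt n)-\Nor(z)\big|\ge\frac{c}{L^{\kappa'}\sigma_\tau^2\sqrt n}.
\]
\item[(ii)] Fix $d\ge0$, on which $M$ and $c$ may depend. Let $\mathcal P$ be the set of rank models satisfying Assumptions \ref{a:kernel}--\ref{a:time} with $\sigma_\tau\ge1/2$ and $B_\tau=0$. Every estimator $\widehat G$ of a distribution function satisfies
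\[
\sup_{P\in\mathcal P}P\Big\{\sup_z\big|\widehat G(z)-P(T_\tau-\CQTE_\tau\le z)\big|\ge cn^{-s/(2s+1)}\Big\}\ge\frac14.
\]
\end{itemize}
\end{thm}

Finally, the upper bounds carry over to Section \ref{sec:ext}.

\begin{cor}\label{cor:ext}
Theorem \ref{thm:main} holds for the direct and indirect effects. It also holds in the spatiotemporal model, with $m$ replaced by $mr$, if Assumptions \ref{a:design}--\ref{a:stab} hold in every cell. In each case $\sigma_\tau$ and $B_\tau$ are computed from the corresponding $\Psi$ and $\mathcal S$.
\end{cor}

\section{Discussion}\label{sec:disc}

When $\sigma_\tau$ is of constant order, combining many dependent quantile regressions costs only logarithmic factors in the accuracy of the normal approximation. Three limits of the result should be noted. First, switching can cancel day-level noise and make $\sigma_\tau$ small. If $\sigma_\tau^2\asymp1/m$, Theorem \ref{thm:main} is informative only for $m$ of smaller order than $\sqrt n$. By Theorem \ref{thm:lower}(i), a better dependence on $\sigma_\tau$ requires further assumptions. Second, we have not optimized the power of the logarithm. Third, we do not claim that the level error in Theorem \ref{thm:main}(iii) is the smallest attainable by any test.

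\begin{thebibliography}{99}
\bibitem[Bolthausen(1984)]{bolt} Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.
\bibitem[Boucheron et al.(2005)]{bbl} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\bibitem[Chen and Shao(2007)]{cs} Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.
\bibitem[Cheng et al.(2026)]{cheng} Cheng, Z., Peng, Y. and Zhang, Z. (2026). Statistical efficiency and inference of quantile distributional reinforcement learning. arXiv:2607.08444.
\bibitem[Feller(1971)]{feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
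\bibitem[Feng et al.(2011)]{feng} Feng, X., He, X. and Hu, J. (2011). Wild bootstrap for quantile regression. \emph{Biometrika} 98, 995--999.
\bibitem[Hall et al.(1989)]{hdr} Hall, P., DiCiccio, T. J. and Romano, J. P. (1989). On smoothing and the bootstrap. \emph{Ann. Statist.} 17, 692--704.
\bibitem[Hall and Sheather(1988)]{hs} Hall, P. and Sheather, S. J. (1988). On the distribution of a studentized quantile. \emph{J. R. Stat. Soc. B} 50, 381--391.
\bibitem[Kline and Santos(2012)]{ks} Kline, P. and Santos, A. (2012). A score based approach to wild bootstrap inference. \emph{J. Econometric Methods} 1, 23--41.
\bibitem[Li et al.(2024)]{li} Li, T., Shi, C., Lu, Z., Li, Y. and Zhu, H. (2024). Evaluating dynamic conditional quantile treatment effects with applications in ridesharing. \emph{J. Amer. Statist. Assoc.} 119, 1736--1750. arXiv:2305.10187.
\bibitem[Liu et al.(2020)]{liu} Liu, Y., Li, M. and Morris, J. S. (2020). On function-on-scalar quantile regression. arXiv:2002.03355.
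\bibitem[Luo et al.(2024)]{luo} Luo, S., Yang, Y., Shi, C., Yao, F., Ye, J. and Zhu, H. (2024). Policy evaluation for temporal and/or spatial dependent experiments. \emph{J. R. Stat. Soc. B} 86. arXiv:2202.10887.
\bibitem[Portnoy(2012)]{portnoy} Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40, 1714--1736.
\bibitem[Powell(1991)]{powell} Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In \emph{Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.
\bibitem[Shao and Zhang(2022)]{sz} Shao, Q.-M. and Zhang, Z.-S. (2022). Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} 28. arXiv:2102.04923.
\bibitem[van Zwet(1984)]{vz} van Zwet, W. R. (1984). A Berry--Esseen bound for symmetric statistics. \emph{Z. Wahrsch. Verw. Gebiete} 66, 425--440.
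\end{thebibliography}

\appendix

\section{Regularity assumptions}\label{app:asmp}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the maximum absolute row sum. Fix $\varepsilon\in(0,1/2)$, $q\in(0,1)$, $M\ge1$ and an integer $s\ge1$. Models \eqref{eq:m1} and \eqref{eq:m2} and the conditions below are required for all $t$ and all $\tau\in[\varepsilon,1-\varepsilon]$.

\begin{asmp}\label{a:kernel}
The kernel $K$ is even and nonnegative, vanishes outside $[-1,1]$, and has $K(0)>0$.
\end{asmp}

\begin{asmp}\label{a:design}
The days are independent and identically distributed, $\E\exp(|Z_{it}|^2/M^2)\le2$, and $\lambda_{\min}(\Sigma_t)\ge1/M$.
\end{asmp}

\begin{asmp}\label{a:dens}
We have $f_t\le M$ and $\lambda_{\min}(D_t)\ge1/M$. On the ball $|\theta-\theta(t,\tau)|\le1/M$, the function $J_t$ and its partial derivatives of order less than $s$ are $M$-Lipschitz.
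\end{asmp}

\begin{asmp}\label{a:stab}
We have $\|\Phi(t)\|_\infty\le q$, $|\Gamma(t)|\le M$ and $|\beta(t,\tau)|\le M$.
\end{asmp}

\begin{asmp}\label{a:time}
Each coordinate of $\theta(t,\tau)$ and $\Theta(t)$ is the value at $t/m$ of a function on $[0,1]$ whose first two derivatives are bounded by $M$.
\end{asmp}

Assumptions \ref{a:kernel}, \ref{a:design}, \ref{a:stab} and \ref{a:time} correspond to Assumptions 1, 3, 5 and 4 of \citet{li}. Assumption \ref{a:dens} holds, for a suitable $M$, if $y\mapsto f_t(y\mid z)$ and its first $s$ derivatives are bounded and the density is bounded away from zero at the conditional quantile. A bounded first derivative of the density is also used in the proof of their Lemma 1. We place no condition on the joint law of different intervals.

\section{Proofs of the theorems}\label{app:proofs}

Constants $C$ depend only on $d,s,M,q$ and the $\nu_l$. We write $x\preceq y$, or $x=\tO(y)$, if $|x|\le CL^{c}y$ with an absolute exponent $c$. For a coefficient array, $\|\cdot\|$ is the maximum over $t$ of the norm of its $t$th block. Lemmas \ref{lem:F}--\ref{lem:BE} are stated and proved at the end.

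We use the following consequence of the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{bbl} and Sauer's lemma. Let $P_N$ be the empirical measure of $N$ independent draws from $P$. For a class of sets of VC dimension $v$, with probability at least $1-\eta$, every set $A$ in the class satisfies
\begin{equation}\label{eq:VC}
N|P_N(A)-P(A)|\le C\big\{\sqrt{NP(A)x}+x\big\},\qquad x=v\log(2N+1)+\log(8/\eta).
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop:res}]
Let $V_i=2U_i-1$. For $j=0,1$, let group $j$ consist of the days with $A_{i1}=j$, and let $\mathsf m_j$ be a sample median of the $V_i$ in that group. The choice among medians changes the formulas below by $o_p(n^{-1/2})$ only, so we use lower medians. Then $\widehat\gamma(t)=2\mathsf m_1-\mathsf m_0$ for odd $t$ and $\widehat\gamma(t)=2\mathsf m_0-\mathsf m_1$ for even $t$.

Since $d=0$ and $K$ is even,
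\begin{equation}\label{eq:omega}
F(\vartheta)=\sum_t\omega_t\gamma(t),\qquad\omega_t=\omega_{m+1-t}\ge0,\qquad\sum_{t\text{ odd}}\omega_t=\sum_{t\text{ even}}\omega_t=\frac12
\end{equation}
for some weights $\omega_t$. Thus $T_{1/2}/m=(\mathsf m_0+\mathsf m_1)/2$, and the first limit follows from the central limit theorem for sample medians. The smoothed coefficients $\widetilde\beta_0(t),\widetilde\gamma(t)$ are $O_p(n^{-1/2})$ uniformly in $t$. By symmetry $\widetilde\gamma(t)+\widetilde\gamma(m+1-t)=\mathsf m_0+\mathsf m_1$, so also $\sum_t\omega_t\widetilde\gamma(t)=T_{1/2}/m$.

Let $i^\dagger$ be the day whose residuals are assigned to day $i$. Its residual at time $t$ is at most $x$ exactly when
\[
V_{i^\dagger}\le\{x+\widetilde\beta_0(t)+A_{i^\dagger t}\widetilde\gamma(t)\}/(1+A_{i^\dagger t}).
\]
For $x=O(n^{-1/2})$, this event differs from $\{V_{i^\dagger}\le0\}$ by one interval of length $O_p(n^{-1/2})$ for each value of $A_{i^\dagger1}$. Apply \eqref{eq:VC} to these intervals, first for the sample and then, given the data, for the resample. Uniformly in $t$ and such $x$, the empirical distribution function of the residuals assigned to group $j$ is
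\[
\pi_j+\tfrac38\{x+\widetilde\beta_0(t)\}+\tfrac18\widetilde\gamma(t)+o_p(n^{-1/2}).
\]
Here $\pi_j=1/2+O_p(n^{-1/2})$ is the fraction of group $j$ with $V_{i^\dagger}\le0$. Solving for the two medians and subtracting gives, uniformly in $t$,
\[
\widehat\gamma^\dagger(t)-\widetilde\gamma(t)=(-1)^t\tfrac83(\pi_1-\pi_0)+o_p(n^{-1/2}).
\]
The leading term cancels under the weights \eqref{eq:omega}, which proves the second limit. The critical value, multiplied by $\sqrt n/m$, therefore tends to zero in probability.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The proof has four steps. Step 1 measures how far the regression quantiles move when days are deleted, and expands $T_\tau$ without discarding the Bahadur remainder. Step 2 expands $\widehat\sigma_\tau$. Step 3 verifies the conditions of Lemma \ref{lem:BE} for the two remainders together. Step 4 collects the bounds.

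Fix $\tau$, drop it from the notation, and write $\theta_t=\theta(t,\tau)$. By Lemma \ref{lem:F}, $\sum_t(|w_t|+|\Omega_t|)\le C$. Since $\Theta(t)=\E(S_{i,t+1}Z_{it}^\top)\Sigma_t^{-1}$ is bounded, the $E_i(t)$ are sub-Gaussian. Hence $\E\xi_i^4\le C$ and $\sigma\le C$.

Only finitely many exponents of $L$ occur below, and we choose $\kappa$ and the constant of the theorem last. As the left sides of the theorem are at most one, we may assume that $L^\kappa/(\sigma^2\sqrt n)$ is below a small constant. For (ii) and (iii) we assume the same of $L^\kappa b^s/\sigma$. In particular $L^\kappa/\sqrt n$ is small, which is all that Step 1 uses.

Let $\uu$ be the first coordinate vector, so that $Z_{it}^\top\uu=1$. Define
\[
\chi_{it}(\theta)=Z_{it}Z_{it}^\top\ind\{Y_{it}\le Z_{it}^\top\theta\},\qquad H_t(\theta)=\E\chi_{it}(\theta),\qquad G_t^I(\theta)=\sum_{i\in I}\{\chi_{it}(\theta)-H_t(\theta)\},
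\]
omitting $I$ when it is $\{1,\dots,n\}$. Since $f_t\le M$, the function $H_t$ is $C$-Lipschitz everywhere. By Fubini's theorem,
\begin{equation}\label{eq:H}
\begin{split}
\{H_t(\theta+v)-H_t(\theta)\}\uu&=\int_0^1J_t(\theta+xv)v\,dx,\\
H_t(\theta+x\uu)-H_t(\theta)&=\int_0^xJ_t(\theta+x'\uu)\,dx'.
\end{split}
\end{equation}

All pathwise bounds below are on the event $\mathcal G$ of Lemma \ref{lem:G}, which does not depend on $\tau$. Apply that lemma to half-spaces, to the sets $\{Z_{it}^\top\theta'<Y_{it}\le Z_{it}^\top\theta\}$, whose probability is at most $C|\theta-\theta'|$, and to slabs. For all $I\in\mathcal I$, all $t,\theta,\theta'$ and all $x\ge0$, we get
\begin{gather}
G_t^I(\theta)\preceq|I|^{1/2},\qquad G_t^I(\theta)-G_t^I(\theta')\preceq(|I|\,|\theta-\theta'|)^{1/2}+1,\label{eq:osc}\\
\#\{i\in I:|Y_{it}-Z_{it}^\top\theta|\le x\}\preceq|I|x+1.\label{eq:count}
\end{gather}

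\emph{Step 1: deletion bounds and expansion of $T$.}
For $0\le k\le n/2$ put $I_k=\{k+1,\dots,n\}$. Let $I$ be a set $I_k$ or $I_k\setminus\{i\}$. Let $\widehat\theta_t^I$ be a regression quantile computed from the days in $I$ alone, with $\widehat\theta_t^{I_0}=\widehat\theta_t:=\widehat\theta(t,\tau)$. The vector
\[
Q^I(\theta)=\sum_{i\in I}Z_{it}(\ind\{Y_{it}\le Z_{it}^\top\theta\}-\tau)=|I|\{H_t(\theta)-H_t(\theta_t)\}\uu+G_t^I(\theta)\uu
\]
is a subgradient of the check loss on $I$. Two subgradients at the same point differ only through observations with zero residual. So \eqref{eq:count} with $x=0$ gives $Q^I(\widehat\theta_t^I)\preceq1$. Also $Q^I(\theta_t)\preceq\sqrt n$.

Let $\mathcal B$ be a ball of constant radius around $\theta_t$, contained in the ball of Assumption \ref{a:dens}, on which $\lambda_{\min}(J_t)\ge1/(2M)$. For distinct $\theta,\theta'\in\mathcal B$, \eqref{eq:H}, \eqref{eq:osc} and the arithmetic--geometric mean inequality give
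\begin{equation}\label{eq:mono}
\frac{(\theta-\theta')^\top}{|\theta-\theta'|}\{Q^I(\theta)-Q^I(\theta')\}\ge C^{-1}n|\theta-\theta'|-\tO(1).
\end{equation}
Suppose that $\widehat\theta_t^I\notin\mathcal B$, and let $\theta$ be the point where the segment from $\theta_t$ to $\widehat\theta_t^I$ leaves $\mathcal B$. Convexity of the loss gives $(\theta-\theta_t)^\top Q^I(\theta)\le0$. Then \eqref{eq:mono} with $\theta'=\theta_t$ yields $n\preceq\sqrt n$, a contradiction. So all the estimators lie in $\mathcal B$, where $n|\theta-\theta'|\preceq|Q^I(\theta)-Q^I(\theta')|+1$. It follows that
\begin{equation}\label{eq:stab}
\widehat\theta_t^I-\theta_t\preceq n^{-1/2},\qquad
\widehat\theta_t^{I_k}-\widehat\theta_t^{I_k\setminus\{i\}}\preceq n^{-1},\qquad
\widehat\theta_t-\widehat\theta_t^{I_k}\preceq\sqrt k/n.
\end{equation}
The second bound uses that deleting one day changes $Q^{I_k}$ by $\tO(1)$. The third uses that, for $k\ge1$,
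\[
Q^{I_0}(\widehat\theta_t^{I_k})=Q^{I_k}(\widehat\theta_t^{I_k})+Q^{\{1,\dots,k\}}(\widehat\theta_t^{I_k})\preceq1+kn^{-1/2}+\sqrt k\preceq\sqrt k.
\]

Since $J_t$ is Lipschitz, $n\{H_t(\widehat\theta_t)-H_t(\theta_t)\}\uu=nD_t(\widehat\theta_t-\theta_t)+\tO(1)$. The relation $Q^{I_0}(\widehat\theta_t)\preceq1$ therefore reads
\[
nD_t(\widehat\theta_t-\theta_t)=\sum_iZ_{it}\psi_{it}-\{G_t(\widehat\theta_t)-G_t(\theta_t)\}\uu+\tO(1).
\]
By Lemma \ref{lem:G}, $\widehat\Sigma_t-\Sigma_t\preceq n^{-1/2}$ and $\sum_iE_i(t+1)Z_{it}^\top\preceq\sqrt n$. Hence
\[
n\{\widehat\Theta(t)-\Theta(t)\}=\sum_iE_i(t+1)Z_{it}^\top\Sigma_t^{-1}+\tO(1),\qquad\|\widehat\vartheta-\vartheta\|\preceq n^{-1/2}.
\]
Put $\mathcal T=\sqrt n(T-\CQTE)/(m\sigma)$, $W=\sum_i\xi_i/(\sigma\sqrt n)$ and $g_t=D_t^{-1}w_t$. By Lemma \ref{lem:F}, linearizing $F(\widehat\vartheta)$ at $\vartheta$ incurs an error $\tO(1/n)$. Thus
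\begin{equation}\label{eq:T}
\mathcal T=W-\frac1{\sigma\sqrt n}\sum_tg_t^\top\{G_t(\widehat\theta_t)-G_t(\theta_t)\}\uu+\frac{\sqrt n\{F(\vartheta)-\Psi(\vartheta)\}}\sigma+\tO\Big(\frac1{\sigma\sqrt n}\Big).
\end{equation}

\emph{Step 2: expansion of $\widehat\sigma$.}
This step is needed only for (ii) and (iii). We have
\[
\widehat D_t=\frac1b\sum_l\nu_lH_t(\widehat\theta_t+bx_l\uu)+N_t,\qquad N_t=\frac1{nb}\sum_l\nu_lG_t(\widehat\theta_t+bx_l\uu).
\]
Let $e_n=b^s+n^{-1/2}$. By \eqref{eq:stencil}, \eqref{eq:H} and Taylor's theorem, the first term is $J_t(\widehat\theta_t)+O(b^s)=D_t+\tO(e_n)$. Since $\sum_l\nu_l=0$, \eqref{eq:osc} gives $N_t\preceq(nb)^{-1/2}\le n^{-1/4}$. Hence
\begin{equation}\label{eq:Dinv}
\widehat D_t^{-1}=D_t^{-1}-D_t^{-1}N_tD_t^{-1}+\tO(e_n).
\end{equation}

Write $\xi_i=\sum_ta_t^\top v_{it}$. Here $v_{it}$ stacks $Z_{it}\psi_{it}$ and the entries of $E_i(t+1)Z_{it}^\top$, while $a_t$ stacks $g_t$ and the entries of $\Omega_t\Sigma_t^{-1}$. The second blocks are zero for $t=m$. In the same way write $\widehat\xi_i=\sum_t\widehat a_t^\top\widehat v_{it}$. By \eqref{eq:count} and Step 1, $n^{-1}\sum_i|\widehat v_{it}-v_{it}|\preceq n^{-1/2}$, and $v_{it},\widehat v_{it}\preceq1$. With Lemma \ref{lem:G}, this gives
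\[
\frac1n\sum_i\widehat v_{it}\widehat v_{it'}^\top=\E v_{1t}v_{1t'}^\top+\tO(n^{-1/2})\qquad\text{for all }t,t'.
\]
By \eqref{eq:Dinv} and Lemma \ref{lem:F}, $\widehat a_t-a_t$ has first block $-D_t^{-1}N_tg_t$ and second block zero, up to errors whose norms sum over $t$ to $\tO(e_n)$. In particular $(\sum_t|\widehat a_t-a_t|)^2\preceq n^{-1/2}+e_n^2$.

By the Cauchy--Schwarz inequality, $|\E v_{1t}\xi_1|\le C\sigma$. So the deterministic vector $\mu_t=\sigma^{-1}D_t^{-1}\E(Z_{1t}\psi_{1t}\xi_1)$ is bounded. Expanding the quadratic form $\widehat\sigma^2$ around $(a_t)_t$ gives
\[
\widehat\sigma^2=\sigma^2-2\sigma^2\Lambda+\tO(\sigma e_n+n^{-1/2}+e_n^2),\qquad
\Lambda=\frac1\sigma\sum_tg_t^\top N_t\mu_t\preceq\frac{(nb)^{-1/2}}\sigma.
\]
Since $\Lambda^2\preceq1/(\sigma^2\sqrt n)$ and $e_n/\sigma$ are small, taking the square root yields
\begin{equation}\label{eq:sigma}
\frac{\widehat\sigma}\sigma=1-\Lambda+\tO\Big(\frac1{\sigma^2\sqrt n}+\frac{b^s}\sigma\Big).
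\end{equation}

\emph{Step 3: the two remainders.}
Fix $y$ with $|y|\le\sqrt{\log n}$ and define
\[
\varphi_{it}(\theta)=-g_t^\top\{\chi_{it}(\theta)-\chi_{it}(\theta_t)\}\uu+\frac y{b\sqrt n}\sum_l\nu_l\,g_t^\top\chi_{it}(\theta+bx_l\uu)\mu_t.
\]
Let $\bar\varphi_{it}(\theta)=\varphi_{it}(\theta)-\E\varphi_{it}(\theta)$, the expectation being taken at fixed $\theta$, and put
\[
\widetilde R(I)=\frac1{\sigma\sqrt n}\sum_{i\in I}\sum_t\bar\varphi_{it}(\widehat\theta_t^I).
\]
Then \eqref{eq:T} becomes
\begin{equation}\label{eq:joint}
|\mathcal T+y\Lambda-W-\widetilde R(I_0)|\le\sqrt nB/\sigma+\tO\{1/(\sigma\sqrt n)\}.
\end{equation}

Note that $|y|/(b\sqrt n)\preceq1$, so $\bar\varphi_{it}(\theta)\preceq|w_t|$ for every $\theta$. We need three further bounds.

(a) If points $\theta^{(i)}$ all lie within distance $x$ of $\theta$, then
\[
\sum_i|\bar\varphi_{it}(\theta^{(i)})-\bar\varphi_{it}(\theta)|\preceq|w_t|(nx+1).
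\]
Indeed, for a shift $v\in\{0\}\cup\{bx_l\uu\}_l$, the matrices $\chi_{it}(\theta^{(i)}+v)$ and $\chi_{it}(\theta+v)$ differ only if $|Y_{it}-Z_{it}^\top(\theta+v)|\le|Z_{it}|x$. Now use \eqref{eq:count} and the Lipschitz property of $H_t$.

(b) By \eqref{eq:osc}, for $I\in\mathcal I$,
\[
\sum_{i\in I}\{\bar\varphi_{it}(\theta)-\bar\varphi_{it}(\theta')\}\preceq|w_t|\{(n|\theta-\theta'|)^{1/2}+1\}.
\]

(c) For $1\le k\le n$,
\[
\sum_{i\le k}|\bar\varphi_{it}(\widehat\theta_t)|\preceq|w_t|k^{1/2},\qquad\sum_{i\le k}\bar\varphi_{it}(\widehat\theta_t)\preceq|w_t|k^{1/4}.
\]
To see this, note that the first part of $\varphi_{it}(\widehat\theta_t)$ vanishes unless $Y_{it}-Z_{it}^\top\theta_t\preceq n^{-1/2}$, and the second vanishes unless $|\widehat e_{it}|\le b$. The centering of each part is $\tO(|w_t|n^{-1/2})$. By \eqref{eq:count}, the first sum in (c) is
\[
\preceq|w_t|\Big(\frac k{\sqrt n}+1+\frac{kb+1}{b\sqrt n}\Big)\preceq|w_t|\Big(\frac k{\sqrt n}+1\Big).
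\]
By \eqref{eq:osc} and $b\ge n^{-1/2}$, the second is
\[
\preceq|w_t|\Big\{\Big(\frac k{\sqrt n}\Big)^{1/2}+1+\frac{\sqrt{kb}+1}{b\sqrt n}\Big\}\preceq|w_t|\Big\{\Big(\frac k{\sqrt n}\Big)^{1/2}+1\Big\}.
\]
As $k/\sqrt n\le\sqrt k$, (c) follows.

For $k\le n/2$ and $i>k$ define
\[
r_{k,i}=\frac1{\sigma\sqrt n}\sum_t\bar\varphi_{it}\big(\widehat\theta_t^{I_k\setminus\{i\}}\big),
\]
and let $r_{k,i}=0$ otherwise. Then $R_k=\sum_ir_{k,i}$ depends only on the days after $k$, and $r_{k,i}$ has mean zero given all days other than $i$. On the whole probability space,
\[
|r_{k,i}|\le\frac{C\sqrt L}{\sigma\sqrt n}\sum_t|w_t|(1+|Z_{it}|^2),
\]
so $\E r_{k,i}^2\le1$. Put $R_k^{(i)}=\widetilde R(I_k\setminus\{i\})$ for $k\le n/2$ and $R_k^{(i)}=0$ otherwise. This variable does not depend on day $i$.

For $k\le n/2$, (a) and \eqref{eq:stab} give
\begin{equation}\label{eq:loo}
\sum_{i>k}\Big|r_{k,i}-\frac1{\sigma\sqrt n}\sum_t\bar\varphi_{it}(\widehat\theta_t^{I_k})\Big|\preceq\frac1{\sigma\sqrt n},\qquad
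\widetilde R(I_k)-\widetilde R(I_k\setminus\{i\})\preceq\frac1{\sigma\sqrt n}.
\end{equation}
Thus $R_k-R_k^{(i)}\preceq1/(\sigma\sqrt n)$ for all $k$ and $i$.

For $1\le k\le n/2$,
\[
\sigma\sqrt n\{\widetilde R(I_0)-\widetilde R(I_k)\}=\sum_t\Big[\sum_{i\le k}\bar\varphi_{it}(\widehat\theta_t)+\sum_{i>k}\{\bar\varphi_{it}(\widehat\theta_t)-\bar\varphi_{it}(\widehat\theta_t^{I_k})\}\Big].
\]
By (a), (c) and \eqref{eq:stab}, the absolute values of the summands add up to $\tO(k^{1/2})$. By (b), (c) and \eqref{eq:stab}, the sum itself is $\tO(k^{1/4})$. With \eqref{eq:loo} we obtain
\begin{equation}\label{eq:scale}
\sum_i|r_{0,i}-r_{k,i}|\preceq\frac1\sigma\sqrt{\frac kn},\qquad(R_0-R_k)^2\preceq\frac1{\sigma^2\sqrt n}\sqrt{\frac kn}.
\end{equation}
For $k>n/2$ the same bounds follow from \eqref{eq:loo} and from (c) applied to all $n$ days.

Finally, $\xi_i\preceq1$ on $\mathcal G$, and $\E|\xi_1|^3\le\sigma(\E\xi_1^4)^{1/2}\le C\sigma$. So Lemma \ref{lem:BE} applies to $\zeta_i=\xi_i/\sigma$, with $\lambda\preceq1/(\sigma\sqrt n)$ and $\delta\preceq1/(\sigma^2\sqrt n)$. Uniformly in $y$,
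\begin{equation}\label{eq:BE}
\sup_z|\prob(W+R_0\le z)-\Nor(z)|\preceq\frac1{\sigma^2\sqrt n}.
\end{equation}

\emph{Step 4: conclusion.}
By \eqref{eq:loo}, we may replace $\widetilde R(I_0)$ by $R_0$ in \eqref{eq:joint}. Take $y=0$. Since $\Nor$ is Lipschitz and $\prob(\mathcal G^c)\le n^{-4}$, \eqref{eq:BE} gives (i).

Given the data, $\sqrt n(T^*-T)/(m\sigma)$ is $N(0,\widehat\sigma^2/\sigma^2)$. Its Kolmogorov distance from $\Nor$ is at most $C|\widehat\sigma/\sigma-1|$. Hence (i) and \eqref{eq:sigma} give (ii), on $\mathcal G$ and for all $\tau$ at once.

For (iii), let $|z|\le\sqrt{\log n}$ and take $y=z$. By \eqref{eq:sigma} and \eqref{eq:joint}, on $\mathcal G$,
\[
\big|(\mathcal T-z\widehat\sigma/\sigma)-(W+R_0-z)\big|\le\frac{\sqrt nB}\sigma+\tO\Big(\frac1{\sigma^2\sqrt n}+\frac{b^s}\sigma\Big).
\]
So \eqref{eq:BE} gives the bound at such $z$. It extends to all $z$ because $\prob(\mathcal T\le z\widehat\sigma/\sigma)$ is nondecreasing in $z$ and $\Nor(-\sqrt{\log n})\le n^{-1/2}$.
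\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
We use the alternating design and outcomes $Y_{it}=(1+aA_{it})V_{it}$ with $0<a\le1$. For each $t$, $V_{it}$ is independent of $A_{it}$ and has an even density $p$ that does not depend on $t$. If $d>0$, the $S_{it}$ are standard normal vectors, independent of each other and of everything else.

The coefficients are constant in time and $\beta=0$, $\Theta=0$. Hence $\CQTE_{1/2}=B_{1/2}=0$, and the gradient of $F$ is that of \eqref{eq:omega}. Since $D_t=p(0)\E\{Z_{it}Z_{it}^\top/(1+aA_{it})\}$, the last coordinate of $D_t^{-1}Z_{it}$ is $2(1+a)/p(0)$ if $A_{it}=1$ and $-2/p(0)$ otherwise. In all the examples below, the sign $\epsilon_i$ of $V_{it}$ does not depend on $t$. Then $\psi_{it}=\epsilon_i/2$, and \eqref{eq:omega} gives
\begin{equation}\label{eq:exvar}
\xi_i=\frac{a\epsilon_i}{2p(0)},\qquad\sigma_{1/2}=\frac a{2p(0)}.
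\end{equation}
The densities used are supported on $[-1,1]$. On $(-1,1)$ they are bounded above and below and have $s$ bounded derivatives. So the assumptions hold when $M$ is large.

(i) Let $\epsilon_i$ be fair signs, independent of uniform $(0,1)$ variables $\upsilon_i,\upsilon_i'$. Put $V_{it}=\epsilon_i\upsilon_i$ if $A_{it}=1$ and $V_{it}=\epsilon_i\upsilon_i'$ otherwise. Under $P_0$ let $\upsilon_i'=\upsilon_i$, and under $P_1$ let the two be independent. Both laws have $\sigma_{1/2}=a$.

Let $\mathsf m_j$ and $\mathsf m_j'$ be the medians of $\epsilon_i\upsilon_i$ and of $\epsilon_i\upsilon_i'$ over the days with $A_{i1}=j$. By \eqref{eq:omega},
\[
\mathcal T=\frac{\sqrt n}{2a}\sum_{j=0}^1\{(1+a)\mathsf m_j-\mathsf m_j'\}.
\]
Condition on the signs and treatments, and let $v_j$ be the conditional variance of $\mathsf m_j$. The conditional mean of $\mathcal T$ is the same under both laws. The two summands are conditionally independent. The $j$th has conditional variance $a^2v_j$ under $P_0$ and $\{(1+a)^2+1\}v_j$ under $P_1$. Therefore
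\[
\E_1\mathcal T^2-\E_0\mathcal T^2=\frac{n(1+a)}{2a^2}\E(v_0+v_1).
\]

By the central limit theorem, with probability bounded away from zero, group $0$ has at least $n/3$ days and its positive signs outnumber its negative signs by an amount between $\sqrt n$ and $2\sqrt n$. Then $\mathsf m_0$ is the $k$th smallest of $N$ uniform variables, with $k\asymp\sqrt n$ and $N\asymp n$, so
\[
v_0=\frac{k(N+1-k)}{(N+1)^2(N+2)}\asymp n^{-3/2}.
\]
Hence $\E_1\mathcal T^2-\E_0\mathcal T^2\ge1/(Ca^2\sqrt n)$.

Under either law, \eqref{eq:osc}, \eqref{eq:stab} and \eqref{eq:T} give $\mathcal T-W\preceq n^{-1/4}/a\le1$ on $\mathcal G$. Since $W=n^{-1/2}\sum_i\epsilon_i$, Hoeffding's inequality gives $\prob(|\mathcal T|>x_n)\le3n^{-4}$ for some $x_n\preceq1$. Also $|\mathcal T|\le3n^{3/4}$ always. Thus $\E\mathcal T^2=\E\min(\mathcal T^2,x_n^2)+O(n^{-2})$.

Let $\mathsf d_0,\mathsf d_1$ be the Kolmogorov distances of $\mathcal T$ from $\Nor$ under the two laws. The function $\min(x^2,x_n^2)$ has total variation $2x_n^2$, so
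\[
\frac1{Ca^2\sqrt n}\le2x_n^2(\mathsf d_0+\mathsf d_1)+O(n^{-2}).
\]
One of the two laws therefore satisfies (i).

(ii) Take $a=1$ and $V_{it}=V_i$. This is a rank model in which $\beta_0(t,\cdot)$ and $\gamma(t,\cdot)$ both equal the quantile function of $V_i$. Let $\varsigma$ be a smooth even function supported on $[-1,1]$, with $\int\varsigma=0$ and $\varsigma(0)=1$. On $[-1,1]$ put
\[
p_0=\tfrac12,\qquad p_1(v)=\tfrac12+\eta^s\varsigma(v/\eta),\qquad\eta=c_1n^{-1/(2s+1)}.
\]
Under both laws the data are the same function of the $V_i$, the treatments and the states. So the Kullback--Leibler divergence between the two samples is at most $n\int(p_1-p_0)^2/p_0=2n\eta^{2s+1}\int\varsigma^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$.

By \eqref{eq:exvar}, $\sigma_{1/2}$ equals $1$ under $p_0$ and $1/(1+2\eta^s)$ under $p_1$. By Theorem \ref{thm:main}(i), the two distribution functions of $T_{1/2}$ are at distance at least $\eta^s/C-\tO(n^{-1/2})$. This exceeds $2cn^{-s/(2s+1)}$ for a small $c$ and all large $n$. The events that $\widehat G$ is within $cn^{-s/(2s+1)}$ of the first and of the second are therefore disjoint. The two error probabilities thus add up to at least $1/2$, which proves (ii).
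\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:ext}]
The proof of Theorem \ref{thm:main} uses the functional only through \eqref{eq:F} and $B_\tau$, and never uses the order of the cells. The proof of Lemma \ref{lem:F} bounds the two sums in \eqref{eq:Psi} separately. Its bounds in the norm $\|\cdot\|$ are preserved by averaging over regions and by composition with any averaging operator $\mathcal S$. In Lemma \ref{lem:G}, the union bound runs over pairs of the $mr$ cells.
\end{proof}

\begin{lemma}\label{lem:F}
Suppose that Assumptions \ref{a:kernel} and \ref{a:stab} hold, and let $\bar q=(1+q)/2$. On the convex set $\mathcal C$ of arrays with $\|\Phi(t)\|_\infty\le\bar q$ and $|\beta(t)|,|\Gamma(t)|\le M+1$ for all $t$,
\begin{equation}\label{eq:F}
|DF[v]|\le C\|v\|,\qquad|D^2F[v,v']|\le C\|v\|\,\|v'\|.
\end{equation}
Consequently $\sum_t(|w_t|+|\Omega_t|)\le C$, and $\sum_t(|\widehat w_t-w_t|+|\widehat\Omega_t-\Omega_t|)\le C\|\widehat\vartheta_\tau-\vartheta_\tau\|$ whenever $\widehat\vartheta_\tau\in\mathcal C$. Under Assumption \ref{a:time}, $B_\tau\le Ch^2$.
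\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:F}]
The first sum in \eqref{eq:Psi} is linear. The $(k,t)$ term of the second is multilinear in $t-k+1$ factors, all but two of which have norm at most $\bar q$. Its first derivative is therefore bounded by $C\bar q^{\,t-k}\sum_{l=k}^t|v(l)|$, and its second by $C(t-k+1)^2\bar q^{\,t-k}\|v\|\,\|v'\|$. For each $l$, $\sum_{k\le l\le t}\bar q^{\,t-k}\le(1-\bar q)^{-2}$. Hence, on $\mathcal C$,
\[
|D\Psi[v]|\le\frac Cm\sum_t|v(t)|,\qquad|D^2\Psi[v,v']|\le C\|v\|\,\|v'\|.
\]
The linear map $\mathcal S$ preserves $\mathcal C$ and does not increase $\|\cdot\|$, which gives \eqref{eq:F}. The bounds on the gradients follow by duality.

If $mh<1$, then $\mathcal S$ is the identity. Suppose that $mh\ge1$. Then $|(\mathcal S\vartheta_\tau-\vartheta_\tau)(t)|\le Ch$ for all $t$. For $mh+1\le t\le m-1-mh$ the weights are symmetric about $t$, so the linear Taylor term vanishes and the bound improves to $Ch^2$. At most $2mh+3\le5mh$ indices are excluded. The bound on $D\Psi$ now gives $B_\tau\le Ch^2$.
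\end{proof}

For the next lemma, let $\mathcal I$ consist of the intervals of integers in $\{1,\dots,n\}$ and of those intervals with one point removed. Let $X_i^{tt'}$ collect $Y_{it},Y_{it'},Z_{it},Z_{it'},E_i(t+1)$ and $E_i(t'+1)$, where $E_i(m+1)=0$. By a monomial we mean a product of at most four of its $Z$- and $E$-coordinates.

\begin{lemma}\label{lem:G}
Under Assumption \ref{a:design}, there is an event $\mathcal G$ with $\prob(\mathcal G^c)\le n^{-4}$ on which $|Z_{it}|+|E_i(t+1)|\le C\sqrt L$ for all $i,t$, and
\[
\sum_{i\in I}\big\{(\mathsf p\ind_A)(X_i^{tt'})-\E(\mathsf p\ind_A)(X_i^{tt'})\big\}\preceq\{|I|\,\prob(X_1^{tt'}\in A)\}^{1/2}+1
\]
for all $I\in\mathcal I$, all $t,t'$, all monomials $\mathsf p$, and all intersections $A$ of at most two open or closed half-spaces, including the whole space.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:G}]
Let $\bar x=C\sqrt L$ and $\bar{\mathsf p}=\mathsf p\ind\{|\mathsf p|\le\bar x^4\}$. The $Z$- and $E$-coordinates are sub-Gaussian. For large $C$, the first claim therefore fails with probability at most $n^{-4}/2$, and $\E|\mathsf p-\bar{\mathsf p}|\le1/n$. So it suffices to treat $\bar{\mathsf p}$. We have
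\[
\bar{\mathsf p}\ind_A=\int_0^{\bar x^4}\big(\ind_{A\cap\{\bar{\mathsf p}>x\}}-\ind_{A\cap\{\bar{\mathsf p}<-x\}}\big)\,dx.
\]
The sets in the integrand are intersections of at most three half-spaces in the coordinates $(X^{tt'},\bar{\mathsf p})$. They form a class whose VC dimension is bounded in terms of $d$, and each has probability at most that of $A$. Apply \eqref{eq:VC} with $\eta=(Cn^7m^2)^{-1}$, take a union bound over the $O(n^3m^2)$ choices of $(I,t,t',\mathsf p)$, and integrate over $x$.
\end{proof}

The last lemma is the normal approximation that the proof rests on. It allows a remainder of size $\sqrt\delta$ and gives an error of nearly order $\delta$.

\begin{lemma}\label{lem:BE}
Let $X_1,\dots,X_n$, $n\ge3$, be independent and identically distributed, and let $0<\lambda\le\delta$. Let $\zeta_i=\zeta(X_i)$ have mean zero, variance one and $\E|\zeta_i|^3\le\delta\sqrt n$, and put $W=n^{-1/2}\sum_i\zeta_i$. For $0\le k\le n$, let $R_k=\sum_{i=1}^nr_{k,i}$ be a function of $X_{k+1},\dots,X_n$, where $R_n=0$,
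\[
\E(r_{k,i}\mid X_j,\ j\ne i)=0\qquad\text{and}\qquad\E r_{k,i}^2\le1.
\]
Let $R_k^{(i)}$ be a function of $(X_j)_{j\ne i}$. Suppose that on an event $\mathcal G$ with $\prob(\mathcal G^c)\le n^{-4}$,
\begin{align}
n^{-1/2}|\zeta_i|+|R_k-R_k^{(i)}|&\le\lambda&&\text{for all }i,k,\label{eq:h1}\\
\lambda\sum_i|r_{0,i}-r_{k,i}|+(R_0-R_k)^2&\le\delta\sqrt{k/n}&&\text{for all }k\ge1.\label{eq:h2}
\end{align}
Then $\sup_z|\prob(W+R_0\le z)-\Nor(z)|\le C\delta(\log n)^{3/2}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:BE}]
All constants in this proof are absolute. Put $V=W+R_0$ and $\ell=\log n$. Let $\mathsf d$ be the distance to be bounded, and let $W'$ be standard normal. Note that $\delta\ge n^{-1/2}$. For a constant $C_0\ge4$ chosen at the end, let $\epsilon_j=2^jC_0\delta\sqrt\ell$. Let $J$ be the least $j\ge0$ with $12\epsilon_j^2\ell>1$, so that $J\le C\ell$. Put $k_j=\min\{n,\lceil12n\epsilon_j^2\ell\rceil\}$. Since $n\epsilon_j^2\ge1$,
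\begin{equation}\label{eq:kj}
\sqrt{k_j/n}\le4\epsilon_j\sqrt\ell.
\end{equation}

\emph{Part 1: decomposition by scale.}
Let $\phi$ be a real even Schwartz function whose Fourier transform $\widehat\phi$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\mathsf H(x)=\int_{-\infty}^x\phi$ and $g(x)=\mathsf H(x)-\mathsf H(x/2)$. The Fourier transform of $g'$ is $\widehat\phi(u)-\widehat\phi(2u)$. So $g$ is a Schwartz function and $\widehat g$ is supported in $\{1/2\le|u|\le2\}$.

The smoothing lemma \citep[Section XVI.3, Lemma 1]{feller} states that
\[
\mathsf d\le2\sup_z\big|\big[\{\prob(V\le\cdot)-\Nor\}*v\big](z)\big|+C\epsilon_0,
\]
where $v$ is the probability density with Fourier transform $(1-\epsilon_0|u|)_+$. Convolution with $\epsilon_0^{-1}\phi(\cdot/\epsilon_0)$ leaves $v$ unchanged. Therefore
\begin{equation}\label{eq:smooth}
\mathsf d\le2\sup_z\Big|\E\mathsf H\Big(\frac{z-V}{\epsilon_0}\Big)-\E\mathsf H\Big(\frac{z-W'}{\epsilon_0}\Big)\Big|+C\epsilon_0.
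\end{equation}
Fix $z$. Then $\mathsf H\{(z-x)/\epsilon_0\}=\sum_{j=0}^Jf_j(x)$, where $f_j(x)=g\{(z-x)/\epsilon_j\}$ for $j<J$ and $f_J(x)=\mathsf H\{(z-x)/\epsilon_J\}$. For every $j\le J$,
\begin{equation}\label{eq:fj}
|f_j'|\le C/\epsilon_j,\qquad|f_j''(x)|\le C\epsilon_j^{-2}(1+|x-z|/\epsilon_j)^{-2}.
\end{equation}

\emph{Part 2: removing the first $k_j$ observations from the remainder.}
Fix $j$ and write $f,\epsilon,k$ for $f_j,\epsilon_j,k_j$. For $x\in[0,1]$ put
\[
V_x=W+xR_0+(1-x)R_k,\qquad V_x^{(i)}=W-n^{-1/2}\zeta_i+xR_0^{(i)}+(1-x)R_k^{(i)}.
\]
Since $V_x^{(i)}$ does not depend on $X_i$, we have $\E\{(r_{0,i}-r_{k,i})f'(V_x^{(i)})\}=0$. Hence
\[
\E f(V)-\E f(W+R_k)=\int_0^1\E\sum_i(r_{0,i}-r_{k,i})\{f'(V_x)-f'(V_x^{(i)})\}\,dx.
\]
By the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes at most $Cn\cdot n^{-2}/\epsilon\le C\delta$.

On $\mathcal G$, \eqref{eq:h1} gives $|V_x-V_x^{(i)}|\le\lambda\le\epsilon$, while \eqref{eq:h2} and \eqref{eq:kj} give $|V_x-V|^2\le4\delta\epsilon\sqrt\ell\le\epsilon^2$. So the segment from $V_x$ to $V_x^{(i)}$ lies within $2\epsilon$ of $V$. By \eqref{eq:h2}, \eqref{eq:kj} and \eqref{eq:fj}, $\mathcal G$ contributes at most
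\[
C\delta\sqrt\ell\,\epsilon^{-1}\,\E(1+|V-z|/\epsilon)^{-2}.
\]
The variable $V$ falls in any interval of length $\epsilon$ with probability at most $\epsilon+2\mathsf d$, so the last expectation is at most $C(\epsilon+\mathsf d)$. We conclude that
\begin{equation}\label{eq:compare}
|\E f_j(V)-\E f_j(W+R_{k_j})|\le C\delta\sqrt\ell\,(1+\mathsf d/\epsilon_j).
\end{equation}

\emph{Part 3: smoothing by the removed observations.}
For $|u|\le1/\delta$, Taylor's theorem gives
\[
|\E e^{\mathrm iu\zeta_1/\sqrt n}|\le1-\frac{u^2}{2n}+\frac{|u|^3\delta}{6n}\le e^{-u^2/(3n)}.
\]
Let $j<J$, so that $k_j\ge12n\epsilon_j^2\ell$. The sum $\sum_{i\le k_j}\zeta_i$ is independent of the remaining terms of $W+R_{k_j}$. For $1/(2\epsilon_j)\le|u|\le2/\epsilon_j$ we therefore have
\[
|\E e^{\mathrm iu(W+R_{k_j})}|\le\exp\{-k_j/(12n\epsilon_j^2)\}\le1/n.
\]
On the same range, $|\E e^{\mathrm iuW'}|\le\exp\{-1/(8\epsilon_j^2)\}\le1/n$. Fourier inversion of $g$ gives
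\[
|\E f_j(W+R_{k_j})|+|\E f_j(W')|\le C/n\qquad(j<J).
\]
For $j=J$ we have $k_J=n$ and $R_n=0$. The classical Berry--Esseen theorem bounds the Kolmogorov distance between $W$ and $W'$ by $C\delta$. As $f_J$ has total variation $\int|\phi|$, it follows that $|\E f_J(W)-\E f_J(W')|\le C\delta$.

Add these bounds and \eqref{eq:compare} over $j\le J$, and insert the result in \eqref{eq:smooth}. Since $\sum_j\epsilon_j^{-1}\le2/\epsilon_0$,
\[
\mathsf d\le CC_0\delta\sqrt\ell+C\delta\ell^{3/2}+C_1\mathsf d/C_0,
\]
where $C$ and $C_1$ do not depend on $C_0$. Taking $C_0=\max(4,2C_1)$ proves the lemma.
\end{proof}

\end{document}
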